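# Worst-Case Throughput of Convex Classifiers with Few Scores for Link Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based link adaptation computes real-valued scores from channel features and maps them to a transmission rate. The support vector machines (SVMs) of Yun and Caramanis use $K$ or $K(K-1)/2$ scores for $K$ rates. We determine how much throughput can be guaranteed with fewer. Our setting is the large-sample limit and the worst case over distributions, with totally ordered rates, arbitrary nonnegative convex losses, and a decision rule fixed before training. For every rate table, the best guarantee of $d$ jointly trained scores with a deterministic rule is exactly that of discarding all but $d+1$ rates. If the highest rate is $H$ times the lowest, this is a fraction $H^{-1/(d+1)}$ of the optimum on the worst table. If the scores are instead trained in stages of fixed sizes $d_1,\dots,d_T$, the fraction has order $H^{-1/\prod_t(d_t+1)}$. For every table and every number of stages, an explicit tree of SVMs with at most $8D+6$ scores matches the guarantee of any scheme with $D$ scores. The lower bounds rest on a Helly-type lemma for minimizers of convex losses.

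## I. Introduction

A MIMO-OFDM transmitter must choose a modulation and coding scheme (MCS) for each packet. Too low a rate wastes part of the channel, while too high a rate violates the frame error rate (FER) target. Since the FER is hard to model, the choice is often learned from data [1]–[3]. Yun and Caramanis [1] observed that the learner should maximize throughput rather than accuracy, and proved that a reward-weighted SVM with one score per MCS does so asymptotically. They also stressed memory and testing time. Both grow with the number of scores, which raises the question of how far that number can be reduced by a better loss.

For exact optimality the answer follows from known results. The dimension bound of Ramaswamy and Agarwal [4], generalized in [5], shows that $K-1$ scores are needed for $K$ rates. It does not say how much is lost with fewer. Nueve *et al.* [6] showed that low-dimensional polytope embeddings for ordinary classification can predict a class of probability zero. Zhang [7] recently constructed small approximate surrogates for the Jaccard measure, with a lower bound for the exact case.

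The reward in [1] is also the revenue of a posted price. In that setting, Mohri and Muñoz Medina [8] ruled out consistent convex losses of a single price, and Biggs [9] gave scalar losses with guarantees under log-concavity. To our knowledge, the optimal distribution-free guarantee for a given number of scores has not been determined for this reward.

In this paper we determine it exactly for jointly trained scores and deterministic rules: no convex loss improves on the loss of [1] applied to a pruned rate table. We then allow each loss to depend on earlier scores. With the same $D$ scores, this can improve the exponent from $1/(D+1)$ to $2^{-D}$, and no further. For every table, we find the number of scores that staged or randomized schemes need up to an absolute constant factor.

Several ingredients come from earlier work. Our constructions combine classifier trees (see [10]) with price lotteries from robust pricing [11], [12]. Our Helly-type lemma is in the spirit of Karasev's topological central point theorem [13]. Related gains from adaptivity are known for linear queries [14] and continuous measurements [15].

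Section II gives the model and an example. Section III states and proves the results. Section IV applies them to IEEE 802.11n, and Section V concludes.

## II. Link Adaptation with Few Scores

### A. System Model

*1) Rates and Throughput:* A *table* consists of rates $0<R_1<\dots<R_K$, and its *range* is $H=R_K/R_1$. The label $y$ of a channel is the fastest MCS that meets the FER target. As in Table I of [1], choosing MCS $a$ earns $R_a$ if $a\le y$ and zero otherwise.

Let $\Delta$ be the simplex of distributions on $\{1,\dots,K\}$. If $p\in\Delta$ is the law of $y$ given the features $x$, the expected throughput of $a$ and the optimal throughput are

$$q_a(p)=R_a\sum_{y\ge a}p_y,\qquad q^*(p)=\max_a q_a(p)\ge R_1. \tag{1}$$

*2) Learning Model:* A *scheme of shape* $(d_1,\dots,d_T)$ produces scores $u=(u_1,\dots,u_T)$ with $u_t\in\mathbb R^{d_t}$. For each history $u_{<t}=(u_1,\dots,u_{t-1})$ and each label $y$, it specifies a convex loss $\Psi_y^{u_{<t}}:\mathbb R^{d_t}\to[0,\infty)$. It also specifies a decision rule $\psi(u)$, which is an MCS in a *deterministic* scheme and a distribution over MCSs in a *randomized* one.

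The losses and the rule may depend on the table but not on the data distribution. We assume no continuity of $\psi$, or of the losses in the history. Throughout,

$$D=\sum_{t=1}^T d_t,\qquad M=\prod_{t=1}^T(d_t+1). \tag{2}$$

Both methods of [1] have $T=1$. For one-against-one, the loss is the sum of the pairwise losses.

Write $W_p^{u_{<t}}=\sum_yp_y\Psi_y^{u_{<t}}$. We call $u$ *$\varepsilon$-optimal for $p$* if $W_p^{u_{<t}}(u_t)\le\inf W_p^{u_{<t}}+\varepsilon$ for every $t$. The *ratio* of a scheme is

$$\rho=\lim_{\varepsilon\downarrow0}\ \sup\left\{\frac{q^*(p)}{q_{\psi(u)}(p)}:\ p\in\Delta,\ u\text{ is $\varepsilon$-optimal for }p\right\}\in[1,\infty], \tag{3}$$

where $q_{\psi(u)}$ is averaged over any randomization.

This is an approximate form of consistency. Suppose training drives the excess risk of each stage to zero. By Markov's inequality, the scores are then $\varepsilon$-optimal outside a set of features of vanishing probability. The throughput is therefore asymptotically at least $1/\rho$ of the optimum.

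Conversely, let $C<\rho$ and $\varepsilon>0$. Then there is a distribution, with $y$ independent of $x$, on which constant scores have excess risk at most $\varepsilon$ in every stage and earn less than $1/C$ of the optimum.

### B. The Cost of a Missing Score: An Example

*Example 1:* Take the rates $6.5$, $19.5$ and $58.5$, and learn one score by least-squares regression of $y\in\{1,2,3\}$. The laws $(0,1,0)$ and $(\frac12,0,\frac12)$ both produce the score $2$. Their throughput vectors are $(6.5,\,19.5,\,0)$ and $(6.5,\,9.75,\,29.25)$. Whichever MCS is assigned to this score earns at most a third of the optimum under one of the two laws.

We will see that no other convex loss with one score avoids this factor of three under a deterministic rule.

## III. Optimal Throughput with Few Scores

### A. Main Results

A *block* is a nonempty set of consecutive labels. Its *spread* is its highest rate divided by its lowest. A *run* is a sequence of adjacent blocks. Suppose the blocks of a run have lowest rates $\ell_1<\dots<\ell_k$ and highest rates $h_1<\dots<h_k$. Put $h_0=0$, and define the weights and the cost of the run by

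$$w_i=\frac{h_i-h_{i-1}}{\ell_i},\qquad \text{cost}=\sum_{i=1}^kw_i=\int_0^{h_k}\frac{ds}{\ell(s)}, \tag{4}$$

where $\ell(s)=\ell_i$ on $(h_{i-1},h_i]$. A run with one block costs its spread. Splitting a block never raises the cost.

A partition of the whole table into blocks is itself a run. Among partitions into at most $m$ blocks, let $\Gamma_m$ be the least value of the largest spread, and let $B_m$ be the least cost.

**Theorem 1:** For every table and every $d\ge0$, the least ratio of a deterministic one-stage scheme with $d$ scores is exactly $\Gamma_{d+1}$. It is attained by the weighted Weston/Watkins loss of [1], restricted to at most $d+1$ rates.

For general shapes, define

$$\Lambda(D,m)=\max\left\{\Gamma_m,\ \frac{B_m}{D+1},\ \frac{2\Gamma_{D+1}}{\Gamma_{D+1}+1}\right\}. \tag{5}$$

**Theorem 2:** Fix any table and any shape $(d_1,\dots,d_T)$.

(a) Every deterministic scheme of this shape has $\rho\ge\Lambda(D,M)$. Every randomized scheme of this shape has $\rho\ge\Lambda(D,K)$.

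(b) A deterministic tree of SVMs of shape $(7D+6,d_2,\dots,d_T)$ has $\rho\le\Lambda(D,M)$. A randomized one-stage SVM with $7D+6$ scores has $\rho\le\Lambda(D,K)$.

The tree in (b) uses at most $8D+6$ scores. Hence (5) determines, up to a constant factor, the number of scores needed for any target ratio with any number of stages.

**Corollary 3:** Fix a shape and $H>1$, and put $E=M(H^{1/M}-1)$. Let $\rho_H$ be the supremum, over tables of range $H$, of the infimum of the ratios of deterministic schemes of this shape. Then

$$\max\left\{H^{1/M},\ 1+\frac{E}{4(D+1)}\right\}\le\rho_H\le1+\frac{E}{d_1+1}. \tag{6}$$

In particular, $\rho_H=H^{1/(D+1)}$ if $T=1$, and $\rho_H=\Theta(H^{1/M})$ for every fixed shape. For randomized schemes, the corresponding quantity lies between $1+\frac{\ln H}{4(D+1)}$ and $1+\frac{\ln H}{d_1+1}$.

We first give the construction, then the tools for the lower bounds, and finally the proofs of these statements.

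### B. Trees of Weighted SVMs

Consider $d+1$ candidates, where candidate $j\in\{0,\dots,d\}$ earns $s_{yj}\in[0,R_K]$ on label $y$. The loss of [1], with one score pinned to zero, is

$$\Psi_y(v)=\sum_{j=0}^d s_{yj}\sum_{l\ne j}(1-v_j+v_l)_+^2,\qquad v_0=0. \tag{7}$$

We need a quantitative form of Theorem 4 of [1].

**Lemma 4:** Let $s_j=\sum_yp_ys_{yj}$. If $W_p(v)\le\inf W_p+\varepsilon$ and $v_a$ is a largest score, then

$$s_a\ge\max_js_j-2\sqrt{(d+1)R_K\varepsilon}.$$

*Proof:* The loss is invariant under a common shift of the scores, so we may treat $v_0$ as free. Put

$$U(z)=\sum_l(1-z+v_l)_+,\qquad V(z)=\sum_ls_l(1-v_l+z)_+.$$

Then $\partial_jW_p=2\big(V(v_j)-s_jU(v_j)\big)$. Let $b$ maximize $s_j$. Since $U$ is nonincreasing, $V$ is nondecreasing and $U(v_b)\ge1$,

$$\partial_aW_p-\partial_bW_p\ge2(s_b-s_a)U(v_b)\ge2(s_b-s_a).$$

Thus $\|\nabla W_p\|^2\ge2(s_b-s_a)^2$. The gradient is $\beta$-Lipschitz with $\beta=4(d+1)R_K$. A gradient step therefore gives $\varepsilon\ge\|\nabla W_p\|^2/(2\beta)\ge(s_b-s_a)^2/\beta$. ■

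**Lemma 5:** Suppose the table is divided into at most $d_1+1$ runs, each of cost at most $c$. Then a randomized one-stage scheme with $d_1$ scores has $\rho\le c$. If every run has at most $M/(d_1+1)$ blocks, a deterministic scheme of shape $(d_1,\dots,d_T)$ has $\rho\le c$. All losses in these schemes have the form (7).

*Proof:* Represent each block by its lowest MCS. To a nonempty set of blocks within a run, associate the lottery that selects block $i$ with probability proportional to $w_i$. The *value* of the set is the expected throughput of this lottery.

Let $a$ be optimal for $p$, and suppose it lies in block $i$ of its run. Whenever $y\ge a$, the lottery of that run earns at least

$$\frac1c\sum_{j\le i}w_j\ell_j=\frac{h_i}c\ge\frac{R_a}c.$$

So some run has value at least $q^*(p)/c$.

In the first stage, use (7) with the lotteries of the runs as candidates, and select one with the largest score. Here and below, we repeat a candidate if there are too few. The randomized scheme now plays the selected lottery.

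The deterministic scheme continues. At stage $t\ge2$, split the current set of blocks as evenly as possible into at most $d_t+1$ nonempty parts, and select one by (7). The current value is a weighted average of the values of the parts, so the best part is at least as good. After stage $T$ one block remains, and we play its representative.

By Lemma 4, each stage loses $O(\sqrt\varepsilon)$, uniformly in $p$. Since $q^*(p)\ge R_1$, both schemes have $\rho\le c$. ■

### C. Distributions That Share Their Scores

*1) One Stage:* For least squares, the optimal score is linear in $p$, and the next lemma reduces to Helly's theorem. For general losses, the optimal scores of a convex set of distributions need not form a convex set. We use Kakutani's theorem [16] instead: a correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with nonempty convex values and closed graph, has a fixed point.

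**Lemma 6:** Let $\Psi_1,\dots,\Psi_K:\mathbb R^d\to\mathbb R$ be convex, and let $Q\subset\mathbb R^d$ be a closed cube. Let $G_1,\dots,G_n\subseteq\Delta$ be closed convex sets, any $d+1$ or fewer of which have a common point. Then there is $u\in Q$ such that every $G_i$ contains a $p$ for which $u$ minimizes $W_p$ over $Q$.

*Proof:* Let $Z_i$ be the set of points that minimize $W_p$ over $Q$ for some $p\in G_i$. It is closed, because $G_i$ is compact and $W_p(u)$ is jointly continuous.

Suppose the $Z_i$ have no common point. Their complements form an open cover of $Q$. Triangulate $Q$ so finely that, for each vertex $v$, all simplices containing $v$ miss one set $Z_{i(v)}$.

A simplex $\sigma$ has at most $d+1$ vertices, so we can choose $p_\sigma\in\bigcap_{v\in\sigma}G_{i(v)}$. Define a continuous map $g:Q\to\Delta$ by sending the barycenter of each $\sigma$ to $p_\sigma$ and extending affinely on the barycentric subdivision.

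Any $u\in Q$ lies in the convex hull of the barycenters of a chain $\sigma_0\subset\dots\subset\sigma_k$. Let $v$ be a vertex of $\sigma_0$. Every $p_{\sigma_j}$ lies in $G_{i(v)}$, and hence so does $g(u)$. On the other hand, $u\in\sigma_k$, so $u\notin Z_{i(v)}$. Thus $u$ does not minimize $W_{g(u)}$ over $Q$.

The correspondence $u\mapsto\arg\min_QW_{g(u)}$ therefore has no fixed point. It has nonempty convex values and closed graph, contradicting Kakutani's theorem. ■

*2) Several Stages:* Fix a scheme and $\varepsilon>0$. Since minimizers need not exist, we first restrict each stage to a cube.

For a fixed history, the function $W^*(p)=\inf W_p$ is continuous on $\Delta$. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because the losses are nonnegative and $p^n\to p$ implies $p^n\ge(1-o(1))p$ coordinatewise.

The open sets $\{p:W_p(v)<W^*(p)+\varepsilon\}$ cover $\Delta$ as $v$ varies, so finitely many of them do. Choose a cube $Q^{u_{<t}}$ containing the corresponding points $v$. For every $p$, a minimizer over this cube is within $\varepsilon$ of the infimum.

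Let $P(u_1,\dots,u_t)$ be the set of $p\in\Delta$ for which $u_s$ minimizes $W_p^{u_{<s}}$ over $Q^{u_{<s}}$ for all $s\le t$. It is defined by linear inequalities in $p$, so it is closed and convex. A full score vector $u$ is $\varepsilon$-optimal for every $p\in P(u)$, and every $p$ belongs to some $P(u)$.

**Lemma 7:** Let $F_1,\dots,F_K\subseteq\Delta$ be closed convex sets, any $M$ or fewer of which have a common point. Then some $P(u)$ meets every $F_a$.

*Proof:* Put $M_t=\prod_{s>t}(d_s+1)$. We choose $u_1,u_2,\dots$ so that

$$P(u_1,\dots,u_t)\cap\bigcap_{a\in A}F_a\ne\emptyset\qquad\text{whenever }|A|\le M_t. \tag{8}$$

For $t=0$ this is the hypothesis. Suppose it holds for $t-1$, and consider the sets

$$G_A=P(u_{<t})\cap\bigcap_{a\in A}F_a,\qquad |A|\le M_t.$$

Any $d_t+1$ of them have a common point, since $(d_t+1)M_t=M_{t-1}$. Lemma 6 supplies a $u_t$ satisfying (8). At the last stage $M_T=1$, which gives the claim. ■

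The next lemma is the subgradient argument of [4], [5], applied to each stage.

**Lemma 8:** If $p\in P(u)$, there is a linear subspace $N\subseteq\mathbb R^K$ of codimension at most $D$ such that $p\in N\cap\Delta\subseteq P(u)$.

*Proof:* Fix $t$. By the optimality condition and the sum rule for subdifferentials, there are $g_y\in\partial\Psi_y^{u_{<t}}(u_t)$ such that $\bar g=\sum_yp_yg_y$ satisfies $\langle\bar g,v-u_t\rangle\ge0$ throughout the cube. Then $u_t$ is also a minimizer for every $p'\in\Delta$ with $\sum_yp'_y(g_y-\bar g)=0$. These are $d_t$ homogeneous equations. Let $N$ be their solution space over all stages. ■

### D. Proofs of the Main Results

We use one fact about tables. If $m<K$, there are labels

$$j_0<j_1<\dots<j_m\quad\text{with}\quad R_{j_{i+1}}\ge\Gamma_mR_{j_i}\ \text{ for all }i<m. \tag{9}$$

Indeed, $\Gamma_m>1$. Start at $j_0=1$ and always take the least admissible next label. If this stopped before $j_m$, the chosen labels would begin at most $m$ blocks that partition the table, all with spread below $\Gamma_m$. This contradicts the definition of $\Gamma_m$.

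*Proof of Theorem 2(a):* Fix $\varepsilon>0$. For each term of (5), we find $u$ and $p\in P(u)$ such that $q^*(p)/q_{\psi(u)}(p)$ is at least that term.

*First term.* Since $\Gamma_K=1$, only deterministic schemes with $M<K$ need an argument. Take the labels (9) with $m=M$. For an MCS $a$, let $i(a)$ be the least $i$ with $j_i\ge a$, or $M$ if there is none. Let $F_a$ consist of the distributions supported on $\{j_0,\dots,j_M\}\setminus\{j_{i(a)}\}$.

Any $M$ of these sets share a point mass. Take $u$ from Lemma 7, put $a=\psi(u)$, and choose $p\in P(u)\cap F_a$. If $i(a)=M$, then $q_a(p)=0$. Otherwise, with $i=i(a)$,

$$q_a(p)=R_a\sum_{y\ge j_{i+1}}p_y\le\frac{R_{j_i}}{R_{j_{i+1}}}\,q_{j_{i+1}}(p)\le\frac{q^*(p)}{\Gamma_M}.$$

*Second term.* Suppose first that the scheme is deterministic, and now let

$$F_a=\Big\{p\in\Delta:\ B_M\,q_a(p)\le\sum_yp_yR_y\Big\}.$$

We check that the sets indexed by any $A$ with $|A|\le M$ have a common point. If $1\notin A$, take the point mass at $1$. Otherwise, the elements of $A$ begin the $k=|A|$ blocks of a partition. Put mass $R_1(1/\ell_i-1/\ell_{i+1})$ on the highest label of block $i$, where $1/\ell_{k+1}=0$. These masses sum to one, and summation by parts gives

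$$q_a(p)=R_1\quad(a\in A),\qquad \sum_yp_yR_y=R_1\sum_iw_i\ge R_1B_M. \tag{10}$$

Lemma 7 now gives $u$ and $p\in P(u)\cap F_{\psi(u)}$. Take $N$ from Lemma 8. The linear inequality defining $F_{\psi(u)}$ holds at $p$, so it holds at some vertex $p'$ of the polytope $N\cap\Delta$.

This polytope is defined by nonnegativity and at most $D+1$ equations, so $p'$ has at most $D+1$ nonzero entries. Since $p'_yR_y\le q_y(p')$,

$$B_M\,q_{\psi(u)}(p')\le\sum_yp'_yR_y\le(D+1)\,q^*(p').$$

For a randomized scheme, replace $M$ by $K$ and take the distribution $p$ in (10) with $A=\{1,\dots,K\}$. Every lottery earns $R_1$ under it. Choose any $u$ with $p\in P(u)$ and pass to a vertex as above.

*Third term.* This argument covers both kinds of scheme. We may assume $D+1<K$. Put $\gamma=\Gamma_{D+1}$ and take the labels (9) with $m=D+1$.

For $z=(z_0,\dots,z_{D+1})$, let $\pi(z)$ be the signed measure with mass $z_i/R_{j_i}-z_{i+1}/R_{j_{i+1}}$ at $j_i$, omitting the second term when $i=D+1$. Extend $q_a$ linearly. Then $q_{j_i}(\pi(z))=z_i$. Also, $\pi(\mathbf 1)$ is nonnegative and $q_a(\pi(\mathbf 1))\le1$ for every $a$.

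Normalize $\pi(\mathbf 1)$ to a distribution $p$, choose $u$ with $p\in P(u)$, and take $N$ from Lemma 8. The space $\pi^{-1}(N)$ contains $\mathbf 1$ and has dimension at least two. It therefore contains a vector $v$ with $\max_iv_i=1$ and $\min_iv_i=-1$.

Put $\tau=(\gamma-1)/(\gamma+1)$ and $z^\pm=\mathbf 1\pm\tau v$. Since $(1+\tau)/(1-\tau)=\gamma$, both measures $\pi(z^\pm)$ are nonnegative. Their normalizations lie in $P(u)$. Each has optimal throughput at least $1+\tau$, whereas

$$q_{\psi(u)}(\pi(z^+))+q_{\psi(u)}(\pi(z^-))\le2.$$

One of them gives a ratio of at least $1+\tau=2\gamma/(\gamma+1)$. ■

*Proof of Theorem 1:* The lower bound is the first term in Theorem 2(a), with $M=d+1$. For the upper bound, take a partition attaining $\Gamma_{d+1}$ and apply Lemma 5 with each block as its own run. ■

*Proof of Theorem 2(b):* Let $C$ be the claimed bound, and put $\gamma=\Gamma_{D+1}$.

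Suppose $\gamma\le5$. Splitting each block at the geometric mean of its extreme rates shows that $\Gamma_{2m}\le\sqrt{\Gamma_m}$. By Theorem 1, one stage with $4D+3$ scores has ratio at most $s=\gamma^{1/4}$. As $1\le s\le3/2$,

$$2s^3-s^4-1=(s-1)(1+s+s^2-s^3)\ge0.$$

Hence $s\le2\gamma/(\gamma+1)\le C$, and the remaining scores can be left unused.

Suppose now that $\gamma>5$, so that $C>5/3$. In the deterministic case, take the common refinement of partitions attaining $\Gamma_M$ and $B_M$. It has at most $2M$ blocks, each of spread at most $C$. Its weights $w_i$ sum to at most $B_M\le C(D+1)$. A run formed from its blocks $i,\dots,k$ has cost

$$h_{i-1}/\ell_i+w_i+\dots+w_k\le1+w_i+\dots+w_k. \tag{11}$$

Cut the sequence of blocks into at most $2(d_1+1)$ pieces, each with at most $M/(d_1+1)$ blocks. Within each piece, form runs from left to right. Start a new run whenever adding the next block would make the sum of the $w_i$ exceed $C-1$.

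Each run is a single block or has weight at most $C-1$, so by (11) its cost is at most $C$. Two successive runs in a piece have total weight above $C-1$. A piece of weight $\omega$ therefore contains at most $1+2\omega/(C-1)$ runs. The total number of runs is at most

$$2(d_1+1)+\frac{2C}{C-1}(D+1)\le7(D+1).$$

Each has at most $\prod_{t\ge2}(d_t+1)$ blocks, so Lemma 5 gives the required scheme.

In the randomized case, use the partition into single labels, whose cost is $B_K\le C(D+1)$, and treat it as one piece. This gives at most $1+5(D+1)$ runs, and Lemma 5 applies again. ■

*Proof of Corollary 3:* For the upper bound, cut $[R_1,R_K]$ into $M$ intervals with endpoint ratio $H^{1/M}$. The labels in each occupied interval form a block. Group the intervals into $d_1+1$ consecutive groups of equal size to obtain runs.

In the integral (4), the part below the first interval of a group contributes at most $1$. Each interval contributes at most $H^{1/M}-1$, because $\ell(s)$ is at least its left endpoint. Lemma 5 gives the upper bound in (6). A randomized scheme has no limit on the number of blocks, so we may let the number of intervals tend to infinity. This replaces $E$ by $\ln H$.

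For the lower bound, take a geometric table with step $\eta=H^{1/(K-1)}$. List the spreads of any partition into at most $m$ blocks as $s_1,\dots,s_m$, padding with ones. Their product is at least $H\eta^{-m}$, and the cost is at least $1+\sum_i(s_i-1)$. The inequality of arithmetic and geometric means gives

$$\Gamma_m\ge H^{1/m}/\eta,\qquad B_m\ge1+m(H^{1/m}/\eta-1).$$

Put $\xi=E/(D+1)$. Since $M\ge D+1$ and $m(H^{1/m}-1)$ decreases in $m$, we have $H^{1/(D+1)}\ge1+\xi$. Letting $K\to\infty$ in Theorem 2(a),

$$\rho_H\ge\max\left\{H^{1/M},\ \xi,\ 1+\frac{\xi}{\xi+2}\right\}.$$

The second term is at least $1+\xi/4$ when $\xi\ge2$, and the third is when $\xi\le2$. For randomized schemes, use $B_K=1+(K-1)(1-1/\eta)\to1+\ln H$ and repeat this step with $\xi=\ln H/(D+1)$. ■

## IV. Application to MIMO-OFDM Systems

### A. Spectral Efficiency

The single-stream IEEE 802.11n rates used in [1] are $1,2,3,4,6,8,9,10$ in units of $6.5$ Mbps. TABLE I lists the guaranteed fractions of optimal throughput. The retained rates begin the blocks of an optimal partition, and the witnesses certify its optimality as in (9). The last column follows from the third term of (5) and also covers staged and randomized schemes.

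**TABLE I. Guaranteed fraction of optimal throughput**

| Scores | Retained rates | Witnesses | One stage, deterministic (exact) | Any scheme (at most) |
|---|---|---|---|---|
| 1 | 1, 4 | 1, 3, 9 | 1/3 | 2/3 |
| 2 | 1, 3, 8 | 1, 2, 4, 8 | 1/2 | 3/4 |
| 3 | 1, 2, 4, 8 | 1, 2, 3, 6, 9 | 2/3 | 5/6 |
| 4 | 1, 2, 3, 6, 9 | 1, 2, 3, 4, 6, 8 | 3/4 | 7/8 |
| 5 | 1, 2, 3, 4, 6, 8 | all but 9 | 4/5 | 9/10 |
| 6 | all but 10 | all | 9/10 | 19/20 |
| 7 | all | none needed | 1 | 1 |

Randomization already helps with one score. With single-label blocks, the runs $\{1,2,3\}$ and $\{4,6,8,9,10\}$ each cost at most $11/6$. Lemma 5 therefore raises the guarantee from $1/3$ to $6/11$.

### B. Memory Usage

With a finite-dimensional kernel feature space, a one-stage scheme stores one coefficient vector per score. Lemma 5 of [1] bounds the storage for each score, and Theorem 1 bounds how many scores are needed. Our hard instances have constant optimal or near-optimal scores, so the lower bounds apply even to a linear kernel with offset. The upper bounds require a function class rich enough to drive the excess risk to zero.

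### C. Testing Time Overhead

A scheme evaluates $D$ scores per packet. By Corollary 3, a ratio of $1+\delta$ on all tables of range $H$ requires $D+1\ge\ln H/(4\delta)$, however the scores are staged or randomized. One deterministic stage achieves this ratio once $D+1\ge\ln H/\ln(1+\delta)$. For $0<\delta\le1$, staging thus saves at most a constant factor.

For coarse guarantees on wide tables the saving is exponential. Let $\ln H\ge8$. A deterministic one-stage scheme with ratio $\ln H$ needs $D+1\ge\ln H/\ln\ln H$ on the worst table. In contrast, $\lceil\log_2\ln H\rceil$ stages of one score each have $M\ge\ln H$, and (6) gives a ratio of at most

$$1+\tfrac{e-1}{2}\ln H\le\ln H.$$

Such ranges are far wider than that of 802.11n, but the example shows why Lemma 6 is needed. The conclusion of Lemma 8, which underlies the bounds of [4], [5], depends only on $D$ and holds for staged schemes too. Since staged schemes can beat the bound of Theorem 1, that conclusion alone cannot prove it.

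## V. Conclusions

For totally ordered rates, pruning the table is the worst-case optimal way to reduce the number of jointly trained convex scores under a fixed deterministic rule. Training in stages replaces $D+1$ by $\prod_t(d_t+1)$ in the exponent of the guarantee. On every table, trees of weighted SVMs are optimal up to a constant factor in the number of scores.

We have not determined the exact constants for staged or randomized schemes. Our bounds are also worst-case and asymptotic. The hard distributions place mass on well-separated rates, so fewer scores may suffice on measured channels. Finally, choosing the number of spatial streams makes the MCSs only partially ordered. Lemmas 6–8 still apply there, but the optimal ratio remains open.

## References

[1] S. Yun and C. Caramanis, "Multiclass support vector machines for adaptation in MIMO-OFDM wireless systems," in *Proc. Allerton Conf.*, 2009.

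[2] R. C. Daniels, C. M. Caramanis, and R. W. Heath, Jr., "Adaptation in convolutionally coded MIMO-OFDM wireless systems through supervised learning and SNR ordering," *IEEE Trans. Veh. Technol.*, vol. 59, 2010.

[3] A. Rico-Alvariño and R. W. Heath, Jr., "Learning-based adaptive transmission for limited feedback multiuser MIMO-OFDM," arXiv:1306.0502.

[4] H. G. Ramaswamy and S. Agarwal, "Convex calibration dimension for multiclass loss matrices," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] J. Finocchiaro, R. Frongillo, and B. Waggoner, "Unifying lower bounds on prediction dimension of consistent convex surrogates," arXiv:2102.08218.

[6] E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro, "Trading off consistency and dimensionality of convex surrogates for the mode," arXiv:2402.10818.

[7] M. Zhang, "Exponential convex calibration dimension for the multi-label Jaccard measure," arXiv:2608.13549.

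[8] M. Mohri and A. Muñoz Medina, "Learning theory and algorithms for revenue optimization in second-price auctions with reserve," arXiv:1310.5665.

[9] M. Biggs, "Convex surrogate loss functions for contextual pricing with transaction data," arXiv:2202.10944.

[10] A. Beygelzimer, J. Langford, and P. Ravikumar, "Error-correcting tournaments," arXiv:0902.3176.

[11] S. S. Eren and C. Maglaras, "Monopoly pricing with limited demand information," *J. Revenue Pricing Manag.*, vol. 9, 2010.

[12] S. Wang, "The power of simple menus in robust selling mechanisms," *Management Science*, 2025.

[13] R. N. Karasev, "A topological central point theorem," *Topology Appl.*, vol. 159, 2012.

[14] A. Chakrabarti and M. Stoeckl, "The element extraction problem and the cost of determinism and limited adaptivity in linear queries," arXiv:2107.05810.

[15] D. Krieg, E. Novak, and M. Ullrich, "How many continuous measurements are needed to learn a vector?" arXiv preprint, 2024.

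[16] S. Kakutani, "A generalization of Brouwer's fixed point theorem," *Duke Math. J.*, vol. 8, pp. 457–459, 1941.
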